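\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem{recipe}{Recipe}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GLS}{\mathrm{GLS}}
\newcommand{\one}{\mathbf{1}}

\title{Robust Inference Inside the Union of Conventional Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When readers disagree about how to weight $K$ group-level effects, a researcher can serve all of them by reporting the union of their conventional confidence intervals. Vilfort (2026) instead widens one interval using a confidence bound on heterogeneity. Either interval can be far longer than the other. I ask whether a valid interval can be shorter than the union while lying inside it in every sample. For normal estimates and any compact convex class of weights, the endpoints of the union are admissible exactly when the class is a point, or a segment whose two ends give nonnegatively correlated estimators. With simplex weights on independent groups, they are admissible for two groups and inadmissible for three. For every class, I construct an interval that has finite-sample coverage, always lies inside the union, and obeys the same bound on excess length as Vilfort's interval with $K^{1/4}$ replaced by $(K\log K)^{1/4}$. The logarithm is necessary for some classes. For the bounded variance class, a closed-form interval avoids it and has optimal order.
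\end{abstract}

\section{Introduction}

Event studies and multisite experiments are usually summarized by a weighted average of group-level effects, and readers need not share the author's weights. Vilfort (2026) formalizes this disagreement with a class of weights, and asks for one confidence interval (CI) that is valid for every reader in the class. That paper's robust CI widens a conventional CI according to the product of two quantities: an upper confidence bound (UCB) on heterogeneity and the maximum distance between weights.

A more direct way to get the same coverage is to compute each reader's conventional CI and report the union. Neither approach is better throughout. Measure length in units of the maximum distance, and suppose that the $K$ effects are equal. For the bounded variance class, disagreement lengthens the union by order $\sqrt K$ and Vilfort's CI by only order $K^{1/4}$. For the simplex, it lengthens the union by at most order $\sqrt{\log K}$, while Vilfort's CI still pays $K^{1/4}$. Under heterogeneity, Vilfort's CI can exceed the union by any amount. It can then include zero even though every reader's own CI excludes zero.

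This paper asks whether the gains from inferring heterogeneity are available without that risk. Can a robust CI improve on the union while lying inside it in every sample, and by how much? Intersecting the two CIs does not answer the question, because a Bonferroni correction leaves a CI that is sometimes longer than the union. Nor is there a fixed amount of spare error probability to spend, since the coverage of each endpoint of the union comes arbitrarily close to its nominal level.

I first determine when an improvement exists. The endpoints of the union are admissible under expected excess length if the class is a point, or a segment whose two ends give nonnegatively correlated estimators. For every other compact convex class they can be moved inward without ever being moved outward. As in Stein (1956), three independent means behave differently from two.

I then determine how large the improvement can be. For the bounded variance class, one may subtract a quantile of the $\chi^2_{K-2}$ distribution from the residual sum of squares in the formula for the union. This shortens the CI with probability one and reduces $\sqrt K$ to the optimal order $K^{1/4}$. For an arbitrary class, I shorten the union only when a bootstrap finds that its endpoint is biased outward. The resulting CI stays inside the union and attains order $(K\log K)^{1/4}$. Finally, I exhibit classes for which no robust CI inside the union attains a smaller order.

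Unions of CIs come from the intersection-union principle (Berger, 1982) and are common in sensitivity analysis (Conley, Hansen, and Rossi, 2012; Rambachan and Roth, 2023). The closest earlier results concern tests. For finitely many readers, inverting the likelihood ratio test of Sasabuchi (1980) gives the union, and Berger (1989) and Liu and Berger (1995) enlarge the rejection region of that test without raising its size. I borrow their idea of spending the test's conservativeness near ties. A confidence bound, however, needs rejection regions that are nested in the hypothesized value, and Proposition~\ref{p:adm} shows that this requirement changes the answer. Bei (2024) obtains shorter CIs for finite unions by conditional inference. To my knowledge, those CIs are not guaranteed to lie inside the union.

The order $K^{1/4}$ is familiar from confidence balls and signal detection (Li, 1989; Ingster and Suslina, 2003; Baraud, 2004). Recent work treats tolerant testing in $\ell_p$ norms (Kania et al., 2025) and detection over general sets of directions (Abdalla, Paouris, and Vershynin, 2026). That literature does not require a procedure to dominate a benchmark in every sample, which is the source of the logarithm here.

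Section~\ref{s:model} sets up the problem, Section~\ref{s:adm} characterizes admissibility, and Section~\ref{s:short} gives the shorter bounds and the lower bound. Section~\ref{s:impl} covers implementation and Section~\ref{s:conc} closes. All proofs are in the appendix.

\section{Model Setting}\label{s:model}

A weight vector $\lambda\in\R^K$ satisfies $\one'\lambda=1$ and defines the estimand $\lambda'\theta$. I call each $\lambda$ in a class $\Lambda$ of weight vectors a \emph{reader}. The assumptions are those of the normal model in Vilfort (2026).

\begin{assumption}
The estimates satisfy $\hat\theta\sim N(\theta,\Sigma)$, with $\Sigma$ known and positive definite.
\end{assumption}

\begin{assumption}
The class $\Lambda$ is a nonempty compact convex set of weight vectors.
\end{assumption}

Write $\|v\|_\Sigma^2=v'\Sigma v$ and $\sigma_\lambda=\|\lambda\|_\Sigma$. Fix a center $w\in\Lambda$, such as the minimax-bias weights, and define
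\[
\bar\sigma=\max_{\lambda\in\Lambda}\sigma_\lambda,\qquad
D=\max_{\lambda\in\Lambda}\|\lambda-w\|_\Sigma,\qquad
H(\theta)=\min_{\gamma\in\R}\|\theta-\gamma\one\|_{\Sigma^{-1}}.
\]
Proposition 1 of Vilfort (2026), an application of the Cauchy--Schwarz inequality, gives
\begin{equation}\label{e:cs}
|(\lambda-w)'y|\le D\,H(y),\qquad \forall\lambda\in\Lambda,\quad\forall y\in\R^K.
\end{equation}
Throughout, $\alpha\in(0,1/2)$, $\Phi$ is the standard normal CDF, and $z=\Phi^{-1}(1-\alpha)$. The positive constants $c_\alpha$ and $C_\alpha$ depend only on $\alpha$ and may change from line to line.

\subsection{Robust Bounds and Excess Length}

Let $\bar\tau(\theta)=\max_{\lambda\in\Lambda}\lambda'\theta$. A possibly randomized statistic $U$ is a \emph{robust UCB} if $\Prob_\theta\{\lambda'\theta\le U\}\ge1-\alpha$ for all $\lambda\in\Lambda$ and all $\theta$. Equivalently, $\Prob_\theta\{U<\bar\tau(\theta)\}\le\alpha$ for all $\theta$. Its \emph{expected excess length} is
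\[
R(U,\theta)=\E_\theta\big(U-\bar\tau(\theta)\big)_+ .
\]
A robust UCB is \emph{admissible} if no robust UCB has weakly smaller $R$ at every $\theta$ and strictly smaller $R$ at some $\theta$. I state results for upper bounds. Lower bounds follow by changing signs, and two bounds at level $\alpha/2$ form an equal-tailed CI that covers all the estimands simultaneously with probability at least $1-\alpha$.

\subsection{Two Benchmarks}

The conventional UCB of reader $\lambda$ and the \emph{union UCB} are
\[
U_\lambda=\lambda'\hat\theta+z\sigma_\lambda,\qquad U_\Lambda=\max_{\lambda\in\Lambda}U_\lambda .
\]
The union UCB is robust because it is at least as large as each $U_\lambda$. The second benchmark is the upper endpoint of Vilfort's one-sided CI with the error probability split equally,
\[
U_V=w'\hat\theta+\Phi^{-1}(1-\alpha/2)\,\sigma_w+D\hat\eta .
\]
Here $\hat\eta$ is the level $1-\alpha/2$ UCB for $H(\theta)$ obtained by inverting the noncentral chi-squared distribution of $H^2(\hat\theta)$. Lemma~\ref{l:mom} in the appendix shows that
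\begin{equation}\label{e:vil}
R(U_V,\theta)\le D\,H(\theta)+C_\alpha\big(\bar\sigma+DK^{1/4}\big).
\end{equation}

\begin{example}[Bounded Variance]
Let $\Lambda$ contain all weights with $\sigma_\lambda\le\bar\sigma$, and let $w$ be the generalized least squares (GLS) weights, with estimator $\hat\tau_{\GLS}$ and variance $\sigma^2_{\GLS}$. Since $\sigma_\lambda^2=\sigma_{\GLS}^2+\|\lambda-w\|_\Sigma^2$, the class is a ball of radius $D=(\bar\sigma^2-\sigma_{\GLS}^2)^{1/2}$, and
\begin{equation}\label{e:ballunion}
U_\Lambda=\hat\tau_{\GLS}+z\bar\sigma+D\,H(\hat\theta).
\end{equation}
When $H(\theta)=0$, this gives $R(U_\Lambda,\theta)\ge z\bar\sigma+D\sqrt{K-2}$, which is much larger than \eqref{e:vil} for large $K$. \hfill$\triangle$
\end{example}

\begin{example}[Truncated Simplex]
Let $\Lambda$ contain the mixtures $(1-\epsilon)\one/K+\epsilon\lambda$ with $\lambda$ in the simplex. This class has $K$ vertices, so $R(U_\Lambda,\theta)\le(1+z)\bar\sigma+D\sqrt{2\log K}$ at every $\theta$. For $K\ge3$ and $\epsilon>0$, by contrast, $R(U_V,\theta)$ is unbounded, because \eqref{e:cs} is strict in some directions.

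The difference can matter in practice. For Project STAR, Vilfort (2026) reports an equal-weights estimate of $0.188$ with standard error $0.028$, and a 90\% robust CI that reaches zero at $\epsilon=0.0261$. By the triangle inequality, the lower endpoint of the union of 90\% CIs is at least $0.14(1-\epsilon)+\epsilon\min_kL_k$, where $L_k$ is the lower endpoint for school $k$ alone. At the same $\epsilon$, the union therefore excludes zero unless some school's own CI extends below $-5$ test-score standard deviations. \hfill$\triangle$
\end{example}

\section{Admissibility of the Union}\label{s:adm}

Fix $\theta$, write $\bar\tau=\bar\tau(\theta)$, and let $\lambda$ be a reader with $\lambda'\theta=\bar\tau$. Since $U_\lambda$ has exact coverage, every statistic $U$ satisfies
\begin{equation}\label{e:acct}
\Prob_\theta\{U<\bar\tau\}=\alpha+
\underbrace{\Prob_\theta\{U<\bar\tau\le U_\lambda\}}_{\text{loss}}-
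\underbrace{\Prob_\theta\{U_\lambda<\bar\tau\le U\}}_{\text{gain}}.
\end{equation}
The union UCB has no loss. Its gain comes from samples in which $U_\lambda$ fails to cover but another reader's bound covers. This gain vanishes as reader $\lambda$ pulls away from the others, so an improvement must have a loss that vanishes at least as fast.

\begin{proposition}\label{p:adm}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\Lambda$ is a point, or a segment whose endpoints satisfy $\lambda_1'\Sigma\lambda_2\ge0$. If $U$ is a robust UCB with $R(U,\theta)\le R(U_\Lambda,\theta)$ for all $\theta$, then $U=U_\Lambda$ almost surely. In particular, $U_\Lambda$ is admissible.
\item[(ii)] For every other class, there is a continuous nonrandomized robust UCB $U$ such that $U\le U_\Lambda$ in every sample and $R(U,\theta)<R(U_\Lambda,\theta)$ for all $\theta$.
\end{enumerate}
\end{proposition}

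\begin{proof}
The proof is in Appendix~\ref{a:adm}.
\end{proof}

For the full simplex with independent estimates, $\bar\tau(\theta)$ is the largest of $K$ normal means. The usual bound $\max_k(\hat\theta_k+z\Sigma_{kk}^{1/2})$ is thus admissible for $K=2$ and inadmissible for $K\ge3$. Admissibility at $K=2$ holds even though the bound is conservative at every $\theta$, and even though each associated test can be uniformly improved (Berger, 1989).

Any improvement has a qualitative cost. Call a nonrandomized bound \emph{monotone} if $U(y+v)\le U(y)$ whenever $\lambda'v\le0$ for all $\lambda\in\Lambda$. Such a bound never rises when every reader's estimate falls.

\begin{proposition}\label{p:mono}
Every monotone robust UCB satisfies $U\ge U_\Lambda$ in every sample.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{a:mono}.
\end{proof}

This is a routine extension to convex classes of the optimality of the minimum test among monotone tests (Lehmann, 1952; Laska and Meisner, 1989). It applies to $U_V$ as much as to the bounds below. A researcher who insists on monotonicity, perhaps in the spirit of Perlman and Wu (1999), should report the union.

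\section{Shorter Robust Bounds}\label{s:short}

The improvement constructed for Proposition~\ref{p:adm} may be tiny. This section obtains improvements that grow with $K$.

\subsection{The Bounded Variance Class}

In \eqref{e:ballunion}, the statistic $H^2(\hat\theta)$ contains $K-2$ squared noise terms that are irrelevant to the reader with the largest estimand. Most of their sum can be removed. Let $q_0$ be the $\alpha/(1+20\alpha)$-quantile of $\chi^2_{K-2}$, and define
\begin{equation}\label{e:ball}
U^\circ=\hat\tau_{\GLS}+z\bar\sigma+D\sqrt{\big(H^2(\hat\theta)-q_0\big)_+}.
\end{equation}

\begin{proposition}\label{p:ball}
For the bounded variance class with $K\ge3$ and $D>0$, the statistic $U^\circ$ is a robust UCB, $U^\circ<U_\Lambda$ whenever $H(\hat\theta)>0$, and
\[
R(U^\circ,\theta)\le C_\alpha\big(\bar\sigma+DK^{1/4}\big),\qquad\forall\theta.
\]
Conversely, every robust UCB has $R(U,\theta)\ge c_\alpha(\bar\sigma+DK^{1/4})$ when $H(\theta)=0$.
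\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{a:ball}.
\end{proof}

The bound $U^\circ$ keeps the conventional critical value $z$, so nothing is set aside for a first step. For this class, staying inside the union costs at most a constant factor in worst-case excess length.

\subsection{General Classes}

For a general class, it is not safe to take the smaller of $U_\Lambda$ and a bound based on heterogeneity. If one reader is far ahead of the rest, the gain in \eqref{e:acct} may be too small to pay for the loss. I therefore move below the union only when the data show close competition among readers.

Suppose that $K\ge8$ and $D>0$. For $\beta\in(0,1/2)$, let $q$ and $\bar q$ be the $\beta$-quantile and the median of $\chi^2_{K-4}$, and let $s=\sqrt{(\bar q-q)/K}$. Choose $\beta$ to solve
\begin{equation}\label{e:beta}
4\beta=\alpha-\Phi(-z-sD/\bar\sigma).
\end{equation}
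The solution is unique, since the left side rises from zero and the right side falls to zero as $\beta$ runs over $(0,1/2)$.

\paragraph{Heterogeneity Component.} The first ingredient is an analogue of \eqref{e:ball}:
\begin{equation}\label{e:UH}
U_H=w'\hat\theta+z\bar\sigma+sD+D\sqrt{\big(H^2(\hat\theta)-q\big)_+}.
\end{equation}

\paragraph{Bootstrap Component.} For $\zeta\in\R$ and $Z\sim N(0,I_K)$, define
\[
M_\zeta(y)=\max_{\lambda\in\Lambda}(\lambda'y+\zeta\sigma_\lambda),\qquad
b_\zeta(y)=\E M_\zeta\big(y+s\Sigma^{1/2}Z\big)-M_\zeta(y).
\]
Thus $M_\zeta(\hat\theta)$ is the union UCB at critical value $\zeta$, and $b_\zeta(\hat\theta)$ is its bias in a parametric bootstrap with noise scaled by $s$. The bias is near zero when one reader is far ahead. The second ingredient is the largest union UCB whose bias is small:
\begin{equation}\label{e:UB}
U_B=\sup\big\{M_\zeta(\hat\theta):\ \zeta\le z,\ b_\zeta(\hat\theta)<5sD\big\},
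\end{equation}
with $\sup\emptyset=-\infty$. By continuity the supremum can be taken over rational $\zeta$, so $U_B$ is measurable. The proposed bound is
\begin{equation}\label{e:Ustar}
U^*=\min\big\{U_\Lambda,\ \max(U_H,U_B)\big\}.
\end{equation}
It lowers the critical value of the union until the bootstrap bias becomes small or the bound reaches $U_H$. If $K<8$ or $D=0$, set $U^*=U_\Lambda$.

\begin{proposition}\label{p:valid}
For every $\Lambda$ and $\Sigma$, the statistic $U^*$ is a robust UCB, and $U^*\le U_\Lambda$ in every sample.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{a:valid}.
\end{proof}

The argument matches losses to gains. The bound $U_H$ can undercut the leading reader only when the noise orthogonal to her estimator has an unusually small sum of squares. Adding noise to make up this shortfall turns a rare sample into a typical one. When the bootstrap bias is large, the added noise also lets a second reader overtake the first, which produces a gain.

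\begin{proposition}\label{p:risk}
For every $\Lambda$, $\Sigma$, and $\theta$,
\[
R(U^*,\theta)\le\min\Big\{R(U_\Lambda,\theta),\ D\,H(\theta)+C_\alpha\big(\bar\sigma+D(K\log K)^{1/4}\big)\Big\}.
\]
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{a:risk}.
\end{proof}

One procedure therefore has the guarantees of both benchmarks, apart from a constant and a factor $(\log K)^{1/4}$ in the last term of \eqref{e:vil}.

\subsection{Necessity of the Logarithm}

The extra factor comes from the requirement $U\le U_\Lambda$, and no other construction avoids it.

\begin{proposition}\label{p:lower}
There is a universal constant $c>0$ with the following property. For all large $K$, there exist $\Sigma$ proportional to the identity, a polytope $\Lambda$, and a center $w\in\Lambda$ with $\bar\sigma\le2DK^{1/4}$, such that every robust UCB with $U\le U_\Lambda$ almost surely satisfies
\[
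R(U,0)\ge cD(K\log K)^{1/4}.
\]
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{a:lower}.
\end{proof}

For these classes, \eqref{e:vil} gives $R(U_V,0)\le C_\alpha DK^{1/4}$. Staying inside the union can therefore multiply the best attainable excess length by an unbounded factor, and Proposition~\ref{p:risk} has the sharp dependence on $K$.

\section{Practical Implementation}\label{s:impl}

\begin{recipe}
To obtain a robust UCB inside the union:
\begin{enumerate}
\item Compute $H^2(\hat\theta)$, the residual sum of squares in the GLS regression of $\hat\theta$ on $\one$.
\item For the bounded variance class, report \eqref{e:ball}.
\item For any other class, solve \eqref{e:beta}, evaluate \eqref{e:UH} and \eqref{e:UB}, and report \eqref{e:Ustar}.
\end{enumerate}
\end{recipe}

The second step needs only the GLS estimate, its standard error, the residual sum of squares, and $K$. At $\alpha=0.05$, the constant $q_0$ is the 2.5\% quantile of $\chi^2_{K-2}$. With $K=78$ it is about $53.8$. At $H^2(\hat\theta)=77$, the mean under homogeneity, the last term of the bound falls from $8.8D$ to $4.8D$.

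The third step is mainly of theoretical interest at current sample sizes. I have not optimized the constant $5$ in \eqref{e:UB}, and I expect $U^*$ to equal $U_\Lambda$ in most samples unless there are many hundreds of groups.

\section{Conclusion}\label{s:conc}

A robust CI need not contain every reader's conventional CI. Except for points and certain segments, the union can be shortened without ever being lengthened. In the worst case over classes, this restriction raises the cost of inferring heterogeneity from order $K^{1/4}$ to order $(K\log K)^{1/4}$. For the bounded variance class the order is unchanged.

The guarantees are for the normal model with known $\Sigma$. Both \eqref{e:ball} and \eqref{e:UH} subtract most of the noise expected in $H^2(\hat\theta)$, so with many groups they rely on an accurate covariance matrix. I have not studied how accurate an estimate of $\Sigma$ must be.

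\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abdalla, P., G. Paouris, and R. Vershynin (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Annals of Statistics} 32, 528--551.

Bei, X. (2024). Inference on union bounds. Working paper.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24, 295--300.

Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. \emph{Journal of the American Statistical Association} 84, 192--199.

Conley, T. G., C. B. Hansen, and P. E. Rossi (2012). Plausibly exogenous. \emph{Review of Economics and Statistics} 94, 260--272.

Ingster, Y. I., and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

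Kania, L., T. Manole, L. Wasserman, and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Laska, E. M., and M. J. Meisner (1989). Testing whether an identified treatment is best. \emph{Biometrics} 45, 1139--1151.

Laurent, B., and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.

Lehmann, E. L. (1952). Testing multiparameter hypotheses. \emph{Annals of Mathematical Statistics} 23, 541--552.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Annals of Statistics} 17, 1001--1008.

Liu, H., and R. L. Berger (1995). Uniformly more powerful, one-sided tests for hypotheses about linear inequalities. \emph{Annals of Statistics} 23, 55--72.

Perlman, M. D., and L. Wu (1999). The emperor's new tests. \emph{Statistical Science} 14, 355--381.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer.

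Rambachan, A., and J. Roth (2023). A more credible approach to parallel trends. \emph{Review of Economic Studies} 90, 2555--2591.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Sasabuchi, S. (1980). A test of a multivariate normal mean with composite hypotheses determined by linear inequalities. \emph{Biometrika} 67, 429--439.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proceedings of the Third Berkeley Symposium} 1, 197--206.

Vilfort, V. (2026). Robust inference for weighted estimands. arXiv:2607.07524.

\endgroup

\appendix

\section{Proofs of the Main Results}

I replace $\hat\theta$, $\theta$, and $\lambda$ by $\Sigma^{-1/2}\hat\theta$, $\Sigma^{-1/2}\theta$, and $\Sigma^{1/2}\lambda$, which preserves all estimands and estimators. The data are then $Y\sim N(\theta,I_K)$, and $\sigma_\lambda=\|\lambda\|$. The vector $e=\Sigma^{-1/2}\one$ satisfies $\lambda'e=1$ for every reader, and $H(y)$ is the distance from $y$ to the line spanned by $e$. Each bound that I construct increases by $t$ when $te$ is added to $Y$. It is therefore enough to check its coverage when $\bar\tau(\theta)=0$.

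\subsection{Proof of Proposition~\ref{p:adm}}\label{a:adm}

\paragraph{A Neyman--Pearson Inequality.}
Let $U$ be a robust UCB and let $\phi_t(y)=\Prob\{U<t\mid Y=y\}$. Fix $\theta$, a reader with $\lambda'\theta=\bar\tau(\theta)$, and $t>\bar\tau(\theta)$. Put
\[
v=(t-\lambda'\theta)/\sigma_\lambda>0,\qquad p=(U_\lambda-t)/\sigma_\lambda .
\]
At the parameter $\theta+v\lambda/\sigma_\lambda$, this reader's estimand equals $t$, so $1\{p<0\}-\phi_t$ has nonnegative mean there. The likelihood ratio of that parameter to $\theta$ is proportional to $\exp(vp)$. Hence
\[
\E_\theta\big[1\{p<0\}-\phi_t\big]\ge\E_\theta\big[(1\{p<0\}-\phi_t)(1-\exp(vp))\big].
\]
The two factors on the right never have opposite signs. Integrating over $t$ gives
\begin{equation}\label{e:np}
R(U,\theta)-R(U_\lambda,\theta)\ge\int_{\bar\tau(\theta)}^\infty
\E_\theta\Big[\big|1\{U_\lambda<t\}-\phi_t\big|\,\big|1-\exp(vp)\big|\Big]dt .
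\end{equation}

\paragraph{Part (i).}
If $\Lambda=\{\lambda\}$, the right side of \eqref{e:np} must vanish for all $\theta$, so $U=U_\lambda$ almost surely.

For a segment, write $U_j=U_{\lambda_j}$. Since $U_\lambda$ is convex in $\lambda$, we have $U_\Lambda=\max(U_1,U_2)$. Fix $y_0$ with $U_1(y_0)>U_2(y_0)$, and choose $t_1$ strictly between these two values. Define
\[
\kappa=\min\Big\{1,\frac{\lambda_1'\lambda_2}{\|\lambda_1\|^2}\Big\},\qquad
g=\kappa\lambda_1-\lambda_2,\qquad
\ell=\kappa(U_1-t_1)-(U_2-t_1).
\]
The covariance condition gives $\kappa\in[0,1]$. The affine function $\ell$ has gradient $g\ne0$, and $\ell(y_0)>0$. Moreover $\lambda_1'g\le0$, with equality if $\kappa<1$, so $(\lambda_1-\lambda_2)'g=\|g\|^2$.

Consider $\theta_r=t_1e+rg$ for $r\ge0$. Reader $\lambda_1$ has the largest estimand, and $\bar\tau(\theta_r)\le t_1$, with equality if $\kappa<1$. The likelihood ratio of $\theta_r$ to $\theta_0$ is $k_r\exp(r\ell)$ for a constant $k_r>0$. The excess lengths of $U_\Lambda$ and $U_1$ differ only when $U_2>\max\{U_1,\bar\tau(\theta_r)\}$. On that event,
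\[
\ell=\kappa(U_1-U_2)-(1-\kappa)(U_2-t_1)\le0 .
\]
Consequently,
\begin{equation}\label{e:up}
R(U,\theta_r)-R(U_1,\theta_r)\le R(U_\Lambda,\theta_r)-R(U_1,\theta_r)\le k_r\,\E_{\theta_0}|U_2-U_1|.
\end{equation}

Choose $\delta>0$ and a bounded neighborhood $O$ of $(U_1(y_0),y_0)$ such that $\ell(y)\ge\delta$ and $t\ge t_1+\delta\sigma_{\lambda_1}$ for $(t,y)\in O$. Apply \eqref{e:np} at $\theta_r$ with $\lambda=\lambda_1$. Since $v\ge\delta$ on $O$, the left side of \eqref{e:up} is at least
\[
k_r\exp(r\delta)\iint_O\big|1\{U_1(y)<t\}-\phi_t(y)\big|\,\big|1-\exp(\delta p)\big|\,d\Prob_{\theta_0}(y)\,dt .
\]
This integral does not depend on $r$, so letting $r\to\infty$ shows that it is zero. As $y_0$ was arbitrary, for almost every $y$ with $U_1(y)>U_2(y)$ we have $\phi_t(y)=1\{U_1(y)<t\}$ for almost every $t$ near $U_1(y)$. Since $\phi_t(y)$ is nondecreasing in $t$, it follows that $U=U_1$ almost surely on $\{U_1>U_2\}$. The same argument applies on $\{U_2>U_1\}$, and ties have probability zero.

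\paragraph{Part (ii).}
Constants in this part may depend on $\Lambda$, $\Sigma$, and $\alpha$. Let $V$ be the linear span of $\Lambda$ and let $\Pi$ be the projection onto $V$. Then $\dim V=\dim\Lambda+1\ge2$. The set
\[
\mathcal P=\{(\lambda,u)\in\Lambda\times V:\ \|u\|=1,\ \lambda'u=\bar\tau(u)=0\}
\]
is compact. It is nonempty, since one can normalize $y-\bar\tau(y)\Pi e$ for any $y\in V$ not proportional to $\Pi e$.

For each $(\lambda,u)\in\mathcal P$ there is $v\in V$ with
\begin{equation}\label{e:dir}
\lambda'v<0,\qquad\bar\tau(v)>0,\qquad u'v>0 .
\end{equation}
If $\dim V\ge3$, take $\tilde\lambda\in\Lambda$ outside the span of $\lambda$ and $u$. These three vectors are linearly independent, so their inner products with $v$ can be prescribed. Otherwise $\Lambda$ is a segment with $\lambda_1'\lambda_2<0$. The vector $u$ is not orthogonal to both endpoints, so after relabeling $\lambda=\lambda_1$. Then $v=-\lambda_1+\delta u$ satisfies \eqref{e:dir} for small $\delta>0$.

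Shrinking $v$ ensures that $\|v-u\|<1$. By compactness, there is $\kappa\in(0,1)$ such that every pair in $\mathcal P$ admits $v\in V$ with
\[
\lambda'v\le-\kappa,\qquad\bar\tau(v)\ge\kappa,\qquad\|v-u\|\le1-\kappa .
\]
Suppose that $\bar\tau(\theta)=0$, and write $\Pi\theta=ru$ with $r\ge0$ and $(\lambda,u)\in\mathcal P$. Let $r_0=(2+z)\bar\sigma/\kappa$. If $\Pi Y$ is within distance one of $\max(r,r_0)v$, then $U_\lambda<0\le U_\Lambda$. Since $(1-\kappa)^2<1-\kappa$, identity \eqref{e:acct} gives
\begin{equation}\label{e:slack}
\Prob_\theta\{U_\Lambda<0\}\le\alpha-c\exp\{-(1-\kappa)r^2/2\}.
\end{equation}

Fix $y^*$ with $U_\Lambda(y^*)=0$. For $\varepsilon\in(0,1]$, define
\[
U=U_\Lambda-\big(\varepsilon-\|\Pi(Y-U_\Lambda e-y^*)\|\big)_+ .
\]
If $U<0\le U_\Lambda$, then $U_\Lambda<\varepsilon$ and $\|\Pi(Y-y^*)\|\le\varepsilon(1+\|e\|)$. This event has probability at most $C\varepsilon\exp(-r^2/2+Cr)$. For small $\varepsilon$, that is below the term subtracted in \eqref{e:slack} for all $r\ge0$, so $U$ is a robust UCB. Finally, for every $\theta$ the open set $\{U<U_\Lambda,\ U_\Lambda>\bar\tau(\theta)\}$ contains $y^*+te$ for large $t$. Hence $R(U,\theta)<R(U_\Lambda,\theta)$. \qed

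\subsection{Proof of Proposition~\ref{p:mono}}\label{a:mono}

Suppose that $U(y)<t<U_\Lambda(y)$. The convex function $\lambda\mapsto U_\lambda(y)$ is maximized at an extreme point, and exposed points are dense among extreme points (Rockafellar, 1970, Theorem 18.6). So $U_\lambda(y)>t$ for some exposed point $\lambda$. Subtracting a multiple of $e$ from an exposing vector gives $v$ with $\lambda'v=0>\tilde\lambda'v$ for all other readers $\tilde\lambda$.

Let $\theta_r=te+rv$, so that $\bar\tau(\theta_r)=t$, and write $Y=\theta_r+Z$. As $r\to\infty$, compactness gives $\bar\tau(Y-y)\to t+\lambda'(Z-y)$. By monotonicity, $\bar\tau(Y-y)\le0$ implies $U(Y)<t$. Fatou's lemma now yields
\[
\liminf_{r\to\infty}\Prob_{\theta_r}\{U<t\}\ge\Phi\big((\lambda'y-t)/\sigma_\lambda\big)>\Phi(-z)=\alpha,
\]
which contradicts robustness. \qed

\subsection{Proof of Proposition~\ref{p:ball}}\label{a:ball}

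\paragraph{Coverage.}
Choose a unit vector $a\perp e$ with $a'\theta=H(\theta)$. The reader $\lambda=w+Da$ has the largest estimand, and $\sigma_\lambda=\bar\sigma$. Write $H^2(Y)=X^2+S$, where $X=a'Y$ and $S\sim\chi^2_{K-2}$. The variables $w'Y$, $X$, and $S$ are independent. Let
\[
p=(U_\lambda-\bar\tau)/\bar\sigma\sim N(z,1),\qquad\rho=D/\bar\sigma,\qquad x=X-\rho p .
\]
Then $x$, $p$, and $S$ are independent, and I condition on $x$. The event $U^\circ<\bar\tau$ is
\begin{equation}\label{e:miss}
p<\rho\Big(X-\sqrt{(X^2+S-q_0)_+}\Big).
\end{equation}
For $\Delta\ge0$, define
\[
g(\Delta)=\rho\big(\sqrt{x^2+\Delta}-x\big),\qquad
\Gamma(\Delta)=\Prob\{-g(\Delta)\le p<0\}=\alpha-\Phi(-z-g(\Delta)).
\]
Both functions are nonnegative, increasing, and concave. Let $\beta_0=\alpha/(1+20\alpha)$ and $\mu=\E[q_0-S\mid S<q_0]$.

Suppose that $S\ge q_0$ and $-g(S-q_0)\le p<0$. Then $X\le x$. Since $\sqrt{X^2+\Delta}-X$ is nonincreasing in $X$, inequality \eqref{e:miss} fails. Therefore
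\[
\text{gain}\ge\Gamma(3\mu)\,\Prob\{S\ge q_0+3\mu\}.
\]

For the loss, I use the inequality
\begin{equation}\label{e:three}
X-\sqrt{(X^2-\Delta)_+}\le\sqrt{X^2+3\Delta}-X,\qquad X\in\R,\ \Delta>0 .
\end{equation}
It holds because $\sqrt\Delta$ lies between the two sides when $X\le\sqrt\Delta$, and $\Delta/X$ lies between them when $X>\sqrt\Delta$. If $p\ge0$ and \eqref{e:miss} holds, then $S<q_0$ and $X\ge x$, so \eqref{e:three} gives $p<g(3(q_0-S))$. The ratio of the densities of $p$ at $t$ and $-t$ is increasing in $t$. Hence $\Prob\{0\le p<t\}/\Prob\{-t\le p<0\}$ increases to its limit $(1-\alpha)/\alpha$. By Jensen's inequality,
\[
\text{loss}\le\frac{1-\alpha}{\alpha}\,\E\big[\Gamma(3(q_0-S))1\{S<q_0\}\big]\le\frac{1-\alpha}{\alpha}\,\beta_0\,\Gamma(3\mu).
\]

The CDF $F$ of $S$ is log-concave, because its density is log-concave when $K\ge4$ and $F$ is concave on $(0,\infty)$ when $K=3$. With $k=F'(q_0)/\beta_0$, this gives $F(t)\le\beta_0\exp\{k(t-q_0)\}$. Thus
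\[
\mu=\frac1{\beta_0}\int_0^{q_0}F(t)\,dt\le\frac1k,\qquad F(q_0+3\mu)\le\beta_0\exp(3)\le21\beta_0 .
\]
The choice of $\beta_0$ makes $1-21\beta_0=(1-\alpha)\beta_0/\alpha$. The loss is therefore at most the gain, and \eqref{e:acct} proves coverage.

\paragraph{Excess Length.}
The comparison with $U_\Lambda$ holds because $q_0>0$. Next,
\[
U^\circ\le U_\lambda+D(|X|-X)+D\sqrt{|S-q_0|}.
\]
Here $\E(|X|-X)\le1$, since $X\sim N(H(\theta),1)$. Chebyshev's inequality gives $|q_0-(K-2)|\le\sqrt{2K/\beta_0}$, so $\E|S-q_0|\le C_\alpha\sqrt K$. This proves the upper bound.

For the lower bound, translate so that $\theta=0$. Inequality \eqref{e:np} gives $R(U,0)\ge z\bar\sigma$. The remaining term follows from the mixture argument of Ingster and Suslina (2003). For $a$ uniform on the unit sphere of $\R^d$,
\begin{equation}\label{e:sphere}
\E\exp(a'y)\le\exp\{\|y\|^2/(2d)\}.
\end{equation}
Take $a$ uniform on the unit sphere of $e^\perp$ and $\eta^4=(K-1)/3$. By \eqref{e:sphere}, the likelihood ratio of the mixture of $\Prob_{\eta a}$ to $\Prob_0$ has second moment at most $\exp(1/6)<5/4$. Their total variation distance is then at most $1/4$. Since $\bar\tau(\eta a)=D\eta$, we get $\Prob_0\{U\ge D\eta\}\ge1-\alpha-1/4\ge1/4$, and so $R(U,0)\ge D\eta/4$. \qed

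\subsection{Proof of Proposition~\ref{p:valid}}\label{a:valid}

Only coverage needs proof, and I may assume that $K\ge8$ and $D>0$. Let $\lambda'\theta=\bar\tau(\theta)=0$, and put $n=\lambda/\sigma_\lambda$ and $\delta=sD/\bar\sigma$. Choose a four-dimensional subspace $V$ containing $e$, $w$, $\lambda$, and $\theta$. Decompose
\[
Y=un+v+W,\qquad u\in\R,\quad v\in V\cap n^\perp,\quad W\in V^\perp .
\]
The three components are independent, $u\sim N(0,1)$, and $W$ is standard normal in dimension $K-4$. Note that $U_\lambda=\sigma_\lambda(u+z)$.

We have $H^2(Y)=H^2(Y-W)+\|W\|^2$, and \eqref{e:cs} gives $(\lambda-w)'Y\le D\,H(Y-W)$. Hence
\begin{equation}\label{e:deficit}
\|W\|^2\ge q\quad\Longrightarrow\quad U_H\ge U_\lambda+sD .
\end{equation}
Define
\[
f(y)=\max_{\tilde\lambda\in\Lambda}\frac{\tilde\lambda'y}{\sigma_{\tilde\lambda}}-n'y,\qquad
G=\big\{(v,W):\ f(-zn+v+W)\ge\delta,\ \|W\|^2\ge\bar q\big\}.
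\]
Since $\tilde\lambda'n\le\sigma_{\tilde\lambda}$, the function $f$ is nonincreasing in the direction $n$.

\paragraph{Step 1: The Gain.}
Suppose that $(v,W)\in G$ and $-z-\delta\le u<-z$. Then $U_\lambda<0$ and $f(Y)\ge\delta$. Some reader therefore has $\tilde\lambda'Y/\sigma_{\tilde\lambda}\ge u+\delta\ge-z$, so $U_\Lambda\ge0$. By \eqref{e:deficit}, $U_H\ge-\delta\sigma_\lambda+sD\ge0$. Thus $U^*\ge0$. Independence and \eqref{e:beta} give
\begin{equation}\label{e:gain}
\text{gain}\ge4\beta\,\Prob\{(v,W)\in G\}.
\end{equation}

\paragraph{Step 2: Perturbing a Sample in the Loss Event.}
Fix $Y$ with $U^*<0\le U_\lambda$ and $W\ne0$. Since $U_\Lambda\ge0$, both $U_H$ and $U_B$ are negative. By \eqref{e:deficit}, $\|W\|^2<q$. The value $\zeta=-u$ satisfies $\zeta\le z$ and
\[
M_\zeta(Y)\ge\lambda'Y-u\sigma_\lambda=0>U_B .
\]
Definition \eqref{e:UB} then forces $b_\zeta(Y)\ge5sD$.

The function $\psi(\xi)=M_\zeta(Y+\xi)-M_\zeta(Y)-w'\xi$ is convex and $D$-Lipschitz, with $\psi(0)=0$ and $\E\psi(sZ)\ge5sD$. Let $Z_2$ be the projection of $Z$ onto the subspace orthogonal to both $V$ and $W$, which has dimension $m=K-5\ge3$. Put $\omega=Z_2/\|Z_2\|$. Then
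\[
\E\|Z-\sqrt m\,\omega\|^2=5+\E\big(\|Z_2\|-\sqrt m\big)^2\le5+\frac{\E(\|Z_2\|^2-m)^2}{m}=7,
\]
so $\psi(s\sqrt m\,\omega)$ has mean at least $(5-\sqrt7)sD$. By the Poincar\'e inequality, an $L$-Lipschitz function on the unit sphere of $\R^m$ has variance at most $L^2/(m-1)$. The variance here is thus at most $\frac32s^2D^2$. Since $(4-\sqrt7)^2>\frac32$, Cantelli's inequality gives
\[
\Prob\{\psi(s\sqrt m\,\omega)\ge sD\}\ge\tfrac12 .
\]

On this event, convexity and $\psi(0)=0$ imply $\psi(r\omega)\ge sD$ for every $r\ge s\sqrt m$. As $w'\omega=0$ and $M_\zeta(Y)\ge0$, it follows that $M_{-u}(Y+r\omega)\ge sD$. Some reader then has $\tilde\lambda'(Y+r\omega)/\sigma_{\tilde\lambda}\ge u+\delta$, which means $f(Y+r\omega)\ge\delta$. Because $u\ge-z$,
\begin{equation}\label{e:overtake}
f(-zn+v+W+r\omega)\ge\delta,\qquad\forall r\ge s\sqrt m .
\end{equation}

\paragraph{Step 3: The Loss.}
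Draw $S'$ independently from $\chi^2_{K-4}$ conditioned on $S'\ge\bar q$. On the event $\|W\|^2<q$, draw $\omega$ as above and put
\[
W^+=W+\sqrt{S'-\|W\|^2}\;\omega .
\]
Given this event and $(u,v)$, the law of $W^+$ is invariant under rotations of $V^\perp$, and $\|W^+\|^2=S'$. It therefore equals the law of $W$ given $\|W\|^2\ge\bar q$.

The length of the added vector is at least $\sqrt{\bar q-q}=s\sqrt K\ge s\sqrt m$. By \eqref{e:overtake}, almost every sample in the loss event leads to $(v,W^+)\in G$ with probability at least one half. Hence
\[
\tfrac12\cdot\text{loss}\le\Prob\{\|W\|^2<q,\ (v,W^+)\in G\}=2\beta\,\Prob\{(v,W)\in G\}.
\]
By \eqref{e:gain}, the loss is at most the gain, and \eqref{e:acct} completes the proof. \qed

\subsection{Proof of Proposition~\ref{p:risk}}\label{a:risk}

Write $Y=\theta+Z_0$. Then $U^*\le U_\Lambda\le\bar\tau+z\bar\sigma+w'Z_0+D\|Z_0\|$, so
\[
R(U^*,\theta)\le R(U_\Lambda,\theta)\le(1+z)\bar\sigma+D\sqrt K .
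\]
This proves the claim when $D\sqrt K\le\bar\sigma$, or when $K$ is below a threshold depending on $\alpha$. Assume from now on that neither holds.

\paragraph{Step 1: The Size of $s$.}
Let $k=K-4$. The Berry--Esseen theorem gives $\bar q=k+O(1)$ and
\begin{equation}\label{e:be}
\big|\beta-\Phi\big((q-k)/\sqrt{2k}\big)\big|=O(K^{-1/2}).
\end{equation}
By \eqref{e:beta}, $\beta<1/8$, so \eqref{e:be} gives $s\ge c_\alpha K^{-1/4}$. Since $D/\bar\sigma>K^{-1/2}$, equation \eqref{e:beta} then gives $\beta\ge c_\alpha K^{-3/4}$. The inequality $\Prob\{\chi^2_k\le k-2\sqrt{kx}\}\le\exp(-x)$ of Laurent and Massart (2000, Lemma 1) yields $k-q\le C_\alpha\sqrt{K\log K}$. In particular, $s\le C_\alpha(\log K/K)^{1/4}$.

Conversely, $D\le2\bar\sigma$, so \eqref{e:beta} gives $\beta\le s\le K^{-1/5}$. Then \eqref{e:be} implies $k-q\ge c_\alpha\sqrt{K\log K}$. Altogether,
\begin{equation}\label{e:size}
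|K-q|\le C_\alpha\sqrt{K\log K},\qquad c_\alpha(\log K/K)^{1/4}\le s\le1 .
\end{equation}

\paragraph{Step 2: The Heterogeneity Component.}
Since $w'\theta\le\bar\tau$, Lemma~\ref{l:mom} and \eqref{e:size} give
\[
R(U_H,\theta)\le D\,H(\theta)+C_\alpha\big(\bar\sigma+D(K\log K)^{1/4}\big).
\]

\paragraph{Step 3: The Bootstrap Component.}
Let $\psi_\zeta(x)=M_\zeta(\theta+x)-M_\zeta(\theta)-w'x$. This function is convex and $D$-Lipschitz, and it vanishes at zero. Define
\[
\rho=(1+s^2)^{-1/2},\qquad Z_1=\rho(Z_0+sZ),\qquad
N_\zeta=\psi_\zeta(Z_0)-\E[\psi_\zeta(Z_1)\mid Z_0].
\]
Convexity gives $\psi_\zeta(Z_1)\le\rho\,\psi_\zeta(Z_0+sZ)$, and hence
\[
\rho\,b_\zeta(Y)\ge(1-\rho)\psi_\zeta(Z_0)-N_\zeta .
\]
Also $1-\rho\ge s^2/4$, because $s\le1$. If $\zeta\le z$ and $b_\zeta(Y)<5sD$, it follows that
\[
M_\zeta(Y)=M_\zeta(\theta)+w'Z_0+\psi_\zeta(Z_0)\le\bar\tau+z\bar\sigma+w'Z_0+\frac{20D}{s}+\frac{4|N_\zeta|}{s^2}.
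\]
For $\zeta\le-K$, use instead $M_\zeta(Y)\le\bar\tau+\bar\sigma(\|Z_0\|-K)_+$, where $\E(\|Z_0\|-K)_+\le1$. Thus
\begin{equation}\label{e:RB}
R(U_B,\theta)\le(2+z)\bar\sigma+\frac{20D}{s}+\frac4{s^2}\,\E\sup_{-K\le\zeta\le z}|N_\zeta| .
\end{equation}

I bound the last term by the rotation argument of Maurey and Pisier (Pisier, 1986). Let $Z(t)=Z_0\cos t+Z\sin t$, so that $Z_1=Z(\arctan s)$. For each $t$, the derivative $\dot Z(t)$ is standard normal and independent of $Z(t)$. Almost surely,
\[
\psi_\zeta(Z_1)-\psi_\zeta(Z_0)=\int_0^{\arctan s}\nabla\psi_\zeta(Z(t))'\dot Z(t)\,dt .
\]
Jensen's inequality, applied to the conditional expectation and then to this integral, gives $\E\exp(xN_\zeta)\le\exp(x^2s^2D^2/2)$ for all real $x$.

Since $|\sigma_\lambda-\sigma_w|\le D$, the map $\zeta\mapsto M_\zeta(y)-\zeta\sigma_w$ is $D$-Lipschitz, so $N_\zeta$ is $2D$-Lipschitz in $\zeta$. A grid of spacing $s$ on $[-K,z]$ has at most $K^2$ points. The maximal inequality for sub-Gaussian variables on this grid gives
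\[
\E\sup_{-K\le\zeta\le z}|N_\zeta|\le sD\big(2+\sqrt{2\log(2K^2)}\big).
\]
By \eqref{e:size} and \eqref{e:RB}, $R(U_B,\theta)\le C_\alpha(\bar\sigma+D(K\log K)^{1/4})$. The result follows from $R(U^*,\theta)\le R(U_H,\theta)+R(U_B,\theta)$. \qed

\subsection{Proof of Proposition~\ref{p:lower}}\label{a:lower}

Let $d=K-1$ be large, and put
\[
\sigma=d^{1/4},\qquad g=\big(\tfrac14d\log d\big)^{1/4},\qquad J=\lceil d\exp(g^2/2)\rceil .
\]
Take $\Sigma=K\sigma^2I$ and let $w$ be the equal weights. In the standardized coordinates, the data consist of $T=w'Y$, which has variance $\sigma^2$, and the independent projection $X$ of $Y$ onto $e^\perp\cong\R^d$.

Draw $a_1,\dots,a_J$ independently and uniformly from the unit sphere of $e^\perp$. Let $\Lambda$ be the convex hull of $w$ and the points $\lambda_j=w+a_j$. Then $D=1$ and $\bar\sigma=(\sigma^2+1)^{1/2}\le2K^{1/4}$. I show that some realization of this class has the required property. Write $\E_a$ for expectation over the $a_j$, and $U_j=U_{\lambda_j}$.

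\paragraph{Step 1: The Union Has Little Gain.}
Let $\Prob_j$ be the distribution under which $T$ has mean $-g/2$ and $X$ has mean $ga_j$. Reader $j$ then has estimand $g/2$. For a robust UCB with $U\le U_\Lambda$, we have $\Prob_j\{U<g/2\}\le\alpha=\Prob_j\{U_j<g/2\}$, and both events contain $\{U_\Lambda<g/2\}$. Therefore
\begin{equation}\label{e:little}
\Prob_j\{U<g/2\le U_\Lambda\}\le\Prob_j\{U_j<g/2\le U_\Lambda\}\le\E_j(U_\Lambda-U_j)/\sigma .
\end{equation}
The last inequality holds because, given $X$, the event confines $T$ to an interval of length $U_\Lambda-U_j$.

Let $Q=J^{-1}\sum_j\E_j(U_\Lambda-U_j)$. The maximum defining $U_\Lambda$ is attained at $w$ or at one of the $\lambda_k$, so
\[
U_\Lambda-U_j\le|a_j'X-g|+\Big(\max_{k\ne j}a_k'X-g\Big)_+ .
\]
Under $\Prob_j$, the first term has mean at most one, and $X$ is independent of the $a_k$ with $k\ne j$. By Jensen's inequality and \eqref{e:sphere}, the mean of the second term given $X$ is at most
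\[
\frac1g\log\Big(1+J\exp\Big\{\frac{g^2\|X\|^2}{2d}-g^2\Big\}\Big)
\le\frac1g\Big(\log(1+2d)+\frac{g^2}{2d}\big|\|X\|^2-d\big|\Big).
\]
Since $\E_j|\|X\|^2-d|\le g^2+\sqrt{2d+4g^2}=O(g^2)$, this has mean $O(\log d/g)=o(1)$. Hence $\E_aQ\le2$.

\paragraph{Step 2: The Mixture Is Not Too Far from Homogeneity.}
The likelihood ratio of $J^{-1}\sum_j\Prob_j$ to the distribution $\Prob_0$ at $\theta=0$ satisfies
\[
L\ge\exp\Big(-\frac{gT}{2\sigma^2}-\frac{g^2}{8\sigma^2}\Big)L_0,\qquad
L_0=\frac1J\sum_j\exp\Big(ga_j'X-\frac{g^2}2\Big)1\{g-1\le a_j'X\le g\}.
\]
Fix $X$ with $d\le\|X\|^2\le2d$. The density of $a_j'X$ at $y$ is $k_d\|X\|^{-1}(1-y^2/\|X\|^2)^{(d-3)/2}$, where $k_d/\sqrt d\to(2\pi)^{-1/2}$. Recall that $\log(1-x)\ge-x-x^2$ on $[0,1/2]$. For $y\in[g-1,g]$, the density is therefore at least a universal constant times
\[
\exp\Big(-\frac{y^2}2-\frac{g^4}{2d}\Big)=d^{-1/8}\exp(-y^2/2).
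\]
It follows that $\E_aL_0\ge2c_1d^{-1/8}$ for a universal $c_1>0$. The summands of $L_0$ are independent and bounded by $\exp(g^2/2)$, so the variance of $L_0$ is at most $\E_aL_0/d$. By Chebyshev's inequality, $L_0\ge c_1d^{-1/8}$ with probability $1-o(1)$, uniformly over such $X$.

Let $A=\{-\sigma\le T\le0,\ L_0\ge c_1d^{-1/8}\}$. Since $\Prob_0\{d\le\|X\|^2\le2d\}\to1/2$ and $\Phi(0)-\Phi(-1)>1/3$, we have $\E_a\Prob_0(A)\ge1/6$ for large $d$.

\paragraph{Step 3: Choosing the Class.}
By Steps 1 and 2, some realization of the $a_j$ satisfies $\Prob_0(A)-d^{-1/20}Q\ge1/7$. Fix it. Because $g^2/\sigma^2=\frac12\sqrt{\log d}$, on $A$ we have both $L\ge d^{-1/5}$ and $U_\Lambda\ge g-1-\sigma\ge g/2$. Inequality \eqref{e:little} gives
\[
\Prob_0\big(A\cap\{U<g/2\}\big)\le\frac{d^{1/5}}{J}\sum_j\Prob_j\{U<g/2\le U_\Lambda\}\le d^{-1/20}Q .
\]
Thus $\Prob_0\{U\ge g/2\}\ge1/7$, and $R(U,0)\ge g/14$. \qed

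\section{A Supplementary Lemma}

\begin{lemma}\label{l:mom}
For all $\theta$ and all $t\ge0$,
\[
\E_\theta\sqrt{\big(H^2(\hat\theta)-t\big)_+}\le H(\theta)+1+\big(|K-2-t|+\sqrt{2K}\big)^{1/2}.
\]
Moreover, \eqref{e:vil} holds.
\end{lemma}

\begin{proof}
Write $H^2(\hat\theta)=X^2+S$ with $X\sim N(H(\theta),1)$ and $S\sim\chi^2_{K-2}$. The square root is at most $|X|+\sqrt{|S-t|}$, and the first claim follows from Jensen's inequality.

If $\hat\eta>0$, then $H^2(\hat\theta)$ is the $\alpha/2$-quantile of a distribution with mean $K-1+\hat\eta^2$ and variance $2(K-1)+4\hat\eta^2$. By Chebyshev's inequality,
\[
\hat\eta^2\le H^2(\hat\theta)-(K-1)+C_\alpha\big(\sqrt K+\hat\eta\big).
\]
Hence $\hat\eta\le\{(H^2(\hat\theta)-K)_+\}^{1/2}+C_\alpha K^{1/4}$ in every sample. Combining the first claim at $t=K$ with $w'\theta\le\bar\tau(\theta)$ gives \eqref{e:vil}.
\end{proof}

\end{document}
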